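\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\DSF}{\mathrm{DSF}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cut}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{The Price of Removing Layers from Deep Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We begin from the theorem of Bilmes and Bai that the family of deep submodular functions (DSFs) grows strictly with depth, and we determine how far this separation can be strengthened when approximation is allowed. Let $\rho(D,k)$ be the best factor within which $k$-layer DSFs, of any width and with any concave activations, approximate every monotone $D$-layer DSF. We show that removing one layer costs a factor $1+(1+o(1))\log k/(k\log\log k)$, and that halving the depth costs the unbounded factor $(\frac12+o(1))\log k/\log\log k$. Dividing the depth by a fixed integer $L\ge2$ costs $(1+o(1))\log k/(L\log^{(L)}k)$, where $\log^{(L)}$ is the $L$-fold logarithm. These are cases of one formula, built from iterated Poisson quantiles, that is asymptotically exact for all $k<D\le k\log k$. For all larger $D$ we show that $\rho(D,k)=\Theta((D/k)\log(k+1))$. For each $D$, a single laminar matroid rank function gives all of the lower bounds. We prove them by following the minimum cuts of a nested sequence of sets through the approximating network. The matching upper bounds replace each block of layers by one layer whose weights come from a Poisson branching process.
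\end{abstract}

\tableofcontents

\section{Introduction}

Submodular functions are a standard model of coverage and diversity in machine learning. A general submodular function has exponentially many parameters, so in practice one works within a parametric family. A widely used family consists of sums of concave functions of non-negative modular functions, plus a modular term (SCMMs)~\cite{SK}. Deep submodular functions (DSFs)~\cite{DB,BB} repeat this construction over several layers, in the manner of a neural network with non-negative weights and concave activations.

Anyone who fits a DSF must choose its depth. Bilmes and Bai~\cite{BB} proved that width cannot make up for too small a choice: for every $k$, some $(k+1)$-layer DSF is not a $k$-layer DSF. They contrast this with the universal approximation property of shallow neural networks. Their theorem concerns exact representation, however. Its proof passes exact equalities from the output to the hidden units, and it gives no explicit bound on the error of a shallow network. It is consistent with their theorem that a thousand layers approximate every monotone DSF to within one percent.

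In this paper we determine the error. Write $\rho(D,k)$ for the worst-case multiplicative factor lost when a monotone $D$-layer DSF is replaced by its best $k$-layer approximation. Our results include the following, where $o(1)$ refers to $k\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{l|l}
Original depth $D$ & Optimal factor $\rho(D,k)$\\ \hline
$k+m$, with $1\le m\le k$ & $1+(1+o(1))\dfrac{m}{k+m}\cdot\dfrac{\log k}{\log\log k}$\\
$Lk$, with $L\ge2$ a fixed integer & $(1+o(1))\dfrac{\log k}{L\log^{(L)}k}$\\
$k\log^*k\ll D\le k\log k$ & $(1+o(1))\dfrac{D}{2k}\log k$\\
$D\ge k\log k$, for any $D>k\ge1$ & $\Theta\Bigl(\dfrac Dk\log(k+1)\Bigr)$
\end{tabular}
\end{center}

Thus the depth hierarchy survives approximation in a strong form. No constant factor pays for the removal of even one percent of the layers of a sufficiently deep DSF. The upper bounds show that the separation cannot be improved further. In particular, the gap between two adjacent depths tends to one, at the rate given in the first row.

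The closest quantitative result that we know is due to Devanur, Dughmi, Schwartz, Sharma and Singh~\cite{DDSSS}. They proved that $e/(e-1)$ is the optimal factor for approximating one truncated modular function by a coverage function. Iterating their theorem bounds $\rho(D,k)$ by a quantity exponential in $D-k$. Their upper bound uses random bins, and their lower bound tests a uniform matroid on singletons, on bases, and on the ground set. These are the one-level precursors of our two arguments. The same notion of approximation has been used to compare other classes of valuations~\cite{DFFP}, and DSFs have been extended so as to represent all monotone set functions~\cite{HJNJO}. For ordinary neural networks, approximate depth separations bound the width of the shallower network from below~\cite{ES,Te,Sa}. For monotone ReLU networks, a depth hierarchy at unlimited width is known for exact representation~\cite{BBHRY}. We know of no earlier quantitative lower bound on $\rho(D,k)$ for general $k$.

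Section~\ref{sec:background} states the problem and explains where the rates come from, and Section~\ref{sec:tools} collects tools. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds and ends with the main result, Theorem~\ref{thm:main}.

\section{Background and Motivation}\label{sec:background}

Let $V$ be a finite ground set. We write $f(v|A)=f(A\cup\{v\})-f(A)$, and call $f$ \emph{submodular} if $f(v|A)\ge f(v|B)$ whenever $A\subseteq B$ and $v\notin B$. Logarithms are natural, $\log^{(j)}$ is the $j$-fold logarithm, and $\log^*x$ is the least $j\ge0$ with $\log^{(j)}x\le1$.

A DSF is given by a finite acyclic network whose inputs are the indicators $\mathbf 1_{v\in A}$. Each hidden unit applies a non-decreasing concave function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$ to a non-negative linear combination of inputs and earlier units. The output is a non-negative combination of the units plus a modular function $m_\pm$ of arbitrary sign. Every DSF is submodular~\cite{BB}. The family $\DSF_k$ consists of the DSFs having a network with at most $k$ hidden units on each path. Hence $\DSF_1$ is the family of SCMMs, as in~\cite{BB}, and each $\DSF_k$ is closed under non-negative combinations.

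\begin{definition}[Price of Removing Layers]
For $D>k\ge1$, let $\rho(D,k)$ be the infimum of the numbers $\rho$ with the following property. For every finite $V$ and every monotone non-decreasing $f\in\DSF_D$ on $V$, there is a $g\in\DSF_k$ such that
\[
f(A)\le g(A)\le\rho f(A)\qquad\text{for all }A\subseteq V.
\]
\end{definition}

The function $g$ need not be monotone, and its network may have any size.

The following informal picture explains the rates. Suppose that one layer has to do the work of two consecutive layers of truncations. It can scatter its input over many small bins and truncate each bin. The load of a bin is then roughly Poisson, and any overflow is lost. These losses add up through the network, so each of the $k$ layers can afford an overflow probability of only about $1/k$. A bin of mean load one therefore needs a capacity of about $\log k/\log\log k$, as in the classical balls-into-bins problem~\cite{RS}. The spare capacity makes the function too large on other sets. When one layer replaces $L$ layers, the load arrives in clusters of clusters, and the Poisson quantile has to be iterated. The main work below is to show that no network can do better.

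\section{Relevant Properties}\label{sec:tools}

We first put monotone DSFs in a normal form in which cuts and flows are available. We then study the sequence that appears in the main theorem.

\subsection{Truncation Forests, Cuts, and Flows}

\begin{definition}[Truncation Forest]
A truncation forest is a finite rooted forest in which every vertex $u$ has a capacity $C_u>0$. Its leaves are called \emph{wires} and its other vertices \emph{units}. Each wire $p$ has a label $\ell(p)\in V$, and labels may repeat. A wire is \emph{active} for $A$ if $\ell(p)\in A$. Wires and units take the values
\[
g_p(A)=C_p\mathbf 1_{\ell(p)\in A},\qquad
g_u(A)=\min\Bigl(C_u,\sum_{u'\text{ child of }u}g_{u'}(A)\Bigr).
\]
The forest computes the sum $g$ of the values of its roots. Its depth is the largest number of units on a path from a root to a wire.
\end{definition}

We regard each vertex as lying both below and above itself. For a vector $y$ indexed by wires, $y[u]$ is the sum of $y_p$ over the wires below $u$. A \emph{flow for $A$} is a non-negative vector $y$, supported on the active wires, with $y[u]\le C_u$ for all $u$. By induction $y[u]\le g_u(A)$, so the total of a flow is at most $g(A)$. A vertex is \emph{saturated} by $A$ if $g_u(A)=C_u$. The \emph{cut} $\cut(A)$ is the set of saturated vertices that have no other saturated vertex above them.

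\begin{lemma}[Nested Cuts and Diminishing Flows]\label{lem:cuts}
Let a truncation forest compute $g$.
\begin{enumerate}
\item[(a)] We have $g(A)=\sum_{u\in\cut(A)}C_u$. If the capacities are changed to $C'_u$, the new value on $A$ is at most $\sum_{u\in\cut(A)}C'_u$.
\item[(b)] A wire active for $A$ lies below exactly one member of $\cut(A)$. When $A$ grows, this member stays in place or moves up.
\item[(c)] There are flows $y(A)$ of total $g(A)$, one for each $A$, such that $y_p(B)\le y_p(A)$ whenever $\ell(p)\in A\subseteq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The saturated wires are exactly the active ones, and saturation persists when $A$ grows. This gives (b). For (a), expand from the roots until reaching a member of the cut or an inactive wire. Each unit passed on the way equals the sum of its children, and under any other capacities it is at most that sum.

For (c) we use the greedy vector of Edmonds~\cite{Ed}. Let $\hat g(W)$ be the output when exactly the wires in $W$ are switched on. This is a monotone DSF on the set of wires, so it is submodular. Fix an order of the wires. For an active wire $p$, let $y_p(A)$ be its gain under $\hat g$ given the earlier active wires, and put $y_p(A)=0$ otherwise. These gains sum to $g(A)$ and diminish as $A$ grows. If $W$ is the set of active wires below $u$, submodularity gives $y(A)[u]\le\hat g(W)\le C_u$.
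\end{proof}

The first half of the next proof is the truncation decomposition of Stobbe and Krause~\cite{SK}, applied at every unit. The second half removes a negative modular term.

\begin{lemma}[Normal Form]\label{lem:normal}
The monotone members of $\DSF_k$ are exactly the functions computed by truncation forests of depth at most $k$.
\end{lemma}
\begin{proof}
A truncation forest is a DSF network. Conversely, suppose first that $m_\pm\ge0$. Each activation is evaluated at finitely many points, and at these it agrees with a finite sum $\sum_i\min(a_ix,b_i)$ with $a_i,b_i>0$. Forests can be scaled, by scaling their capacities, and added, by taking disjoint unions. Induction along the network gives a forest of depth at most $k$.

In general, write $g=\bar g-m$, where a forest of depth at most $k$ computes $\bar g$ and $m\ge0$ is modular. Fix $v$ with $m(v)>0$, and construct the flows of Lemma~\ref{lem:cuts} with the wires labeled $v$ placed last. In $y(V)$ these wires carry $\bar g(v|V\setminus\{v\})$, which is at least $m(v)$ because $g$ is monotone. Choose $0\le z\le y(V)$ supported on these wires with total $m(v)$. Replace each $C_u$ by $C_u-z[u]$, deleting the vertices whose value becomes identically zero, and let $\bar g'$ be the new function.

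If $v\in A$, induction shows that the value of each vertex $u$ drops by exactly $z[u]$, so $\bar g'(A)=\bar g(A)-m(v)$. If $v\notin A$, then $y(A)+z\le y(A\cup\{v\})$, by the choice of order and Lemma~\ref{lem:cuts}(c). Hence $y(A)$ is still a flow in the new forest, and $\bar g'(A)=\bar g(A)$. We have absorbed $m(v)$ into the forest, and we repeat this for the other elements.
\end{proof}

\subsection{Iterated Poisson Quantiles}

For $0<x\le y$, the Chernoff exponent for a Poisson variable of mean $x$ to reach $y$ is
\begin{equation}\label{eq:kl}
\kl(x,y)=y\log\frac yx-y+x=\int_x^y\log\frac zx\,dz=\max_{G\in\mathbb R}\bigl[yG-x(e^G-1)\bigr].
\end{equation}

\begin{definition}[Quantile Sequence]\label{def:kappa}
Given $\Lambda\ge1$, put $\kappa_0=0$ and $\kappa_1=1$. For $j\ge1$, let $\kappa_{j+1}>\kappa_j$ solve $\kl(\kappa_j,\kappa_{j+1})=\Lambda$. Let $\chi=\chi_\Lambda$ be the function on $[0,\infty)$ that has $\chi(j)=\kappa_j-j$ and is linear between consecutive integers.
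\end{definition}

With $\Lambda=\log k$, the number $\kappa_j$ will be the total capacity, per unit of flow, needed for one layer to do the work of $j$ layers. Thus $\chi(j)$ is the excess capacity. By~\eqref{eq:kl},
\begin{equation}\label{eq:legendre}
\kappa_jG\le\Lambda+\kappa_{j-1}(e^G-1)\qquad\text{for all }j\ge2\text{ and }G\in\mathbb R.
\end{equation}
For $j=1$ the same inequality holds when $G\le\Lambda$.

\begin{lemma}[Growth]\label{lem:growth}
The quantile sequence has the following properties.
\begin{enumerate}
\item[(a)] The function $\chi$ is convex and non-negative. It vanishes on $[0,1]$, and $\chi(t)\ge\chi(2)(t-1)$.
\item[(b)] For $j\ge1$ we have $\kappa_j\le\Lambda j^2$ and $\kappa_{j+1}\le4\Lambda\kappa_j$. For $j>\log^*\Lambda$ we have $\kappa_j\ge\Lambda(j-\log^*\Lambda)^2/4$.
\item[(c)] Let $\Lambda\to\infty$. For fixed $j\ge2$ we have $\kappa_j\sim\Lambda/\log^{(j-1)}\Lambda$. If $j/\log^*\Lambda\to\infty$, then $\kappa_j\sim\Lambda j^2/2$.
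\end{enumerate}
\end{lemma}
\begin{proof}
The quantity $\kl(x,x+d)=\int_0^d\log(1+z/x)\,dz$ increases in $d$ and decreases in $x$. Hence $\kappa_{j+1}-\kappa_j$ increases for $j\ge1$. Also $\kappa_2\ge e$, since $\kl(1,e)=1$. This gives (a).

Integrating $2(1-\sqrt{x/z})\le\log(z/x)\le(z-x)/x$ gives $2(\sqrt y-\sqrt x)^2\le\kl(x,y)\le(y-x)^2/(2x)$. Therefore, for $j\ge1$,
\begin{equation}\label{eq:steps}
\sqrt{\kappa_{j+1}}\le\sqrt{\kappa_j}+\sqrt{\Lambda/2},\qquad
\kappa_{j+1}\ge\kappa_j+\sqrt{2\Lambda\kappa_j}.
\end{equation}
The first inequality gives both upper bounds in (b).

Put $z_j=\Lambda/\kappa_j$, so that $z_1=\Lambda$. Dividing the defining equation by $\kappa_{j+1}$ gives
\[
\log z_j-1\le z_{j+1}+\log z_{j+1}\le\log z_j.
\]
The first claim in (c) follows by induction. We also get $z_{j+1}\le\log z_j$ whenever $z_{j+1}\ge1$, so $\kappa_j\ge\Lambda$ for $j>\log^*\Lambda$. From that index on, \eqref{eq:steps} shows that $\sqrt{\kappa_j}$ grows by at least $\sqrt\Lambda/2$ per step, which completes (b). Finally, \eqref{eq:steps} shows that the step is $(1-o(1))\sqrt{\Lambda/2}$ as $\kappa_j/\Lambda\to\infty$. With (b), this gives the second claim in (c).
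\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $c\in(0,1]$, we have $\chi_{c\Lambda}(x)\ge(c-o(1))\chi_\Lambda(x)$ uniformly in $x$.
\item[(b)] If $x,x'>1$ satisfy $|x-x'|=o(1/\Lambda)$ and $(x'-1)/(x-1)\to1$, then $\chi_\Lambda(x')\sim\chi_\Lambda(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:growth}, $j=o(\chi(j))$ uniformly for $j\ge2$. Since $\kl$ is homogeneous of degree one, the numbers $c\kappa_j$ obey the recursion with parameter $c\Lambda$, started at $c\le1$. Each term of this recursion is an increasing function of the previous one. Hence $\chi_{c\Lambda}(j)\ge c\chi_\Lambda(j)-j$, and (a) follows by interpolation.

For $j\ge2$ and large $\Lambda$, the slope of $\chi$ on $[j,j+1]$ is at most $\kappa_{j+1}\le4\Lambda\kappa_j\le8\Lambda\chi(j)$. So $\log\chi$ is $8\Lambda$-Lipschitz on $[2,\infty)$. Now (b) follows from the identity $\chi(x)=(\min(x,2)-1)\,\chi(\max(x,2))$ for $x\ge1$.
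\end{proof}

\section{Removing Layers from a DSF}\label{sec:upper}

In this section we construct shallow approximations. We first replace a block of layers by a single layer, at the cost of enlarged capacities. We then choose the enlargements.

\subsection{One Layer Can Replace a Block of Layers}

\begin{definition}[Schedule]
Fix $\lambda>0$. A schedule of length $L$ consists of positive numbers $\gamma_1,\dots,\gamma_L$ and a number $s_L\ge1$. It determines
\[
s_{j-1}=s_j\frac{e^{\gamma_j}-1}{\gamma_j},\qquad \nu_j=\frac{\lambda s_j}{\gamma_j}\qquad(1\le j\le L).
\]
We call $\nu_1,\dots,\nu_L$ its \emph{multipliers} and $\delta=s_0e^{-\lambda}$ its \emph{loss}.
\end{definition}

Since $s_0\ge s_1\ge\dots\ge s_L$, any consecutive part of a schedule is again a schedule, with the same multipliers and no greater loss. We number the layers of a block from the top.

\begin{lemma}[Flattening a Block]\label{lem:block}
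Consider a tree of truncation units with $L$ layers, in which the units of layer $L$ receive real inputs $x\ge0$. Let $F(x)$ be its output. Given a schedule, let $F^\nu(x)$ be the output after the capacities in each layer $j$ are multiplied by $\nu_j$. Then there are a constant $c>0$ and a random linear form $Z$ with non-negative coefficients such that
\[
(1-\delta)F(x)\le c\,\E\min(Z(x),1)\le F^\nu(x)\qquad\text{for all }x\ge0.
\]
\end{lemma}
\begin{proof}
Write $x[u]$ for the total input below $u$. For $u$ in layer $L$, put $Z_u(x)=x[u]/(\nu_LC_u)$. For $u$ in layer $j<L$, draw for each child $u'$ a Poisson number, of mean $\nu_{j+1}C_{u'}/(\nu_jC_u)$, of copies of $Z_{u'}$. All draws and copies are independent, and $Z_u$ is the sum of the copies. For $u$ in layer $j$ we then have $\E Z_u(x)=x[u]/(\nu_jC_u)$. Define
\[
G_u(x)=\nu_jC_u\,\E\min(Z_u(x),1).
\]
The function in the lemma is $G_u$ for the root $u$.

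In layer $L$ we have $G_u(x)=\min(x[u],\nu_LC_u)$. In layer $j<L$ we have $G_u\le\nu_jC_u$, and also $G_u\le\sum_{u'}G_{u'}$ because $\min(\cdot,1)$ is subadditive. The upper bound follows by induction.

For the lower bound, work upward through the tree, and whenever $x[u]>C_u$ scale down the inputs below $u$ so that their total is $C_u$. This leaves $F(x)$ unchanged and does not increase any $G_u$. We may therefore assume that $x[u]\le C_u$ for all $u$ and that the total input is $F(x)$. We claim that, for $u$ in layer $j$,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda Z_u}\le\gamma_j\frac{x[u]}{C_u},
\qquad\text{and hence}\qquad
\nu_jC_u\bigl(\E e^{\lambda Z_u}-1\bigr)\le\lambda s_{j-1}x[u].
\end{equation}
The second inequality follows from the first because $e^{\theta\gamma}-1\le\theta(e^\gamma-1)$ for $\theta\in[0,1]$, and $\nu_j(e^{\gamma_j}-1)=\lambda s_{j-1}$. The first holds in layer $L$ because $\lambda/\nu_L\le\gamma_L$. In layer $j<L$, the formula for a compound Poisson variable and induction give
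\[
\log\E e^{\lambda Z_u}=\sum_{u'}\frac{\nu_{j+1}C_{u'}}{\nu_jC_u}\bigl(\E e^{\lambda Z_{u'}}-1\bigr)
\le\frac{\lambda s_jx[u]}{\nu_jC_u}=\gamma_j\frac{x[u]}{C_u}.
\]
This proves the claim. For $z\ge0$ we have $(z-1)_+\le(e^{\lambda z}-1)/(\lambda e^\lambda)$. At the root, \eqref{eq:mgf} now gives
\[
F(x)-G_u(x)=\nu_1C_u\,\E(Z_u-1)_+\le s_0e^{-\lambda}F(x).\qedhere
\]
\end{proof}

Let $f\in\DSF_D$ be monotone. By Lemma~\ref{lem:normal}, and by inserting redundant units, we may compute $f$ by a forest with exactly $D$ units above each wire.

\begin{lemma}[Flattening a Network]\label{lem:network}
Divide the $D$ layers into at most $k$ blocks of consecutive layers, and give each block a schedule. A block with one layer may instead be left alone, with multiplier $1$ and loss $0$. Suppose that the losses sum to $\delta^*<1$. Then there is a monotone $g\in\DSF_k$ with
\[
(1-\delta^*)f(A)\le g(A)\le\sum_{u\in\cut(A)}\nu(u)C_u\qquad\text{for all }A.
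\]
Here $\cut(A)$ is the cut in the forest of $f$, $\nu(u)$ is the multiplier of the layer of $u$, and $\nu=1$ on wires.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:block} to each tree in each block that has a schedule, starting from the lowest block. The input of a block takes at most $2^{|V|}$ values, and the mean of a bounded random vector in finite dimension is a convex combination of finitely many of its values. So each expectation may be replaced by a finite sum, and each block becomes one layer.

The maps $F$ are monotone and satisfy $F(\theta x)\ge\theta F(x)$ for $\theta\in[0,1]$. Hence the factors $1-\delta$ of the blocks multiply, which gives the lower bound. Likewise, $g$ is at most the function of the forest with capacities $\nu(u)C_u$, and Lemma~\ref{lem:cuts}(a) gives the upper bound.
\end{proof}

\subsection{Choosing the Multipliers}

The best schedules have very uneven multipliers. We spread their cost over all layers by shifting the blocks at random, in the spirit of the shifting technique of Hochbaum and Maass~\cite{HM}.

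\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $t=D/k$.
\begin{enumerate}
\item[(a)] As $k\to\infty$, uniformly for $k<D\le k\log k$, we have $\rho(D,k)\le1+(1+o(1))\chi_{\log k}(t)/t$.
\item[(b)] For all $D>k\ge1$, we have $\rho(D,k)\le5\lceil t\rceil(2+\log k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (b), take $L=\lceil t\rceil$, $\lambda=2+\log k$, $\gamma_j=1/L$ and $s_L=1$. Since $(e^\gamma-1)/\gamma\le e^\gamma$, all $s_j$ are at most $e$. Thus $\nu_j\le e\lambda L$ and $\delta\le1/(ek)$. Apply Lemma~\ref{lem:network} with at most $k$ blocks of length at most $L$, and rescale. The resulting factor is $e\lambda L/(1-1/e)\le5\lambda L$.

For (a), fix $\eps\in(0,1/10]$ and put $\lambda=(1+3\eps)\log k$. Let $\kappa_j$ be the quantile sequence with parameter $\lambda$, and let $k$ be large. There are three steps.
\begin{enumerate}
\item \emph{The schedule.} For $2\le L\le2\log k$, take $s_L=1$, $\gamma_1=\eps\lambda$, and $\gamma_j=\log(\kappa_j/\kappa_{j-1})$ for $j\ge2$. All $\gamma_j$ are at most $\lambda$ by Lemma~\ref{lem:growth}(b), so all multipliers are at least $1$. For $j\ge2$, the defining equation of $\kappa_j$ reads $\kappa_j\gamma_j-\kappa_{j-1}(e^{\gamma_j}-1)=\lambda$. Multiplying by $s_j/\gamma_j$ gives
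\[
\nu_j=\kappa_js_j-\kappa_{j-1}s_{j-1}.
\]
Hence $\sum_{j\ge2}\nu_j\le\kappa_L$ and $\kappa_2s_2\le\kappa_L$. It follows that $s_1=s_2(\kappa_2-1)/\log\kappa_2\le\kappa_L/\log\kappa_2$, and so $\nu_1=s_1/\eps=o(\kappa_L)$. Therefore
\[
\sum_{j=1}^L(\nu_j-1)\le(1+o(1))\chi_\lambda(L),\qquad
\delta\le\kappa_Le^{-(1-\eps)\lambda}\le\lambda L^2k^{-1-\eps}=o(1/k).
\]

\item \emph{The shift.} Put $k'=k-1$ if $D-k\ge\sqrt k$, and $k'=k$ otherwise. Divide a cycle of $D$ positions into $k'$ arcs of lengths $\lfloor D/k'\rfloor$ or $\lceil D/k'\rceil$. Give each arc of length at least two the schedule above, and leave the others alone. The sum of $\nu-1$ over all positions is some number $\Sigma\le(1+o(1))k'\chi_\lambda(D/k')$.

Cut the cycle open and identify its positions with the $D$ layers. If $k'=k-1$, cut at a uniformly random place. This splits at most one arc, and each layer has expected multiplier $1+\Sigma/D$. If $k'=k$, cut at a uniformly random one of the $k$ arc boundaries. Each layer then meets $k$ distinct positions, so its expected multiplier is at most $1+\Sigma/k$, and here $k\sim D$. In both cases there are at most $k$ blocks. By Lemma~\ref{lem:stable}, every expected multiplier is at most $1+X$, where
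\[
X=(1+3\eps+o(1))\chi_{\log k}(t)/t.
\]

\item \emph{The average.} At most $\min(k,D-k+2)$ blocks have a positive loss. So the total loss is always at most some $\delta^*=o(\min(1,t-1))$. Average the functions of Lemma~\ref{lem:network} over the shift. This gives $g\in\DSF_k$ with $(1-\delta^*)f\le g\le(1+X)f$. Lemma~\ref{lem:growth} gives $X\ge\min(1,t-1)$ for large $k$, so $(1+X)/(1-\delta^*)=1+(1+o(1))X$. As $\eps$ was arbitrary, (a) follows.\qedhere
\end{enumerate}
\end{proof}

\section{No Shallow DSF Does Better}\label{sec:lower}

We now prove matching lower bounds. An approximation must be small on every set of a laminar family, and these sets give a nested sequence of cuts in its forest. If the forest is shallow, several consecutive cuts must share a vertex. We show that such a vertex either has much spare capacity or discards part of the flow of a random set.

\subsection{A Laminar Matroid Rank Function}

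Our example is the recursive function that Bilmes and Bai use for their depth hierarchy~\cite[Section~6.2]{BB}, with their parameters $3$ and $2$ replaced by large numbers. For $D\ge2$, put
\[
N=D^{11},\qquad b=D^6,\qquad q=b/N=D^{-5}.
\]
Take the complete $N$-ary tree of height $D$, and let $V$ be its set of leaves. We call the vertices of this tree \emph{nodes}, to distinguish them from the vertices of a truncation forest. Let $T_v$ be the set of leaves below the node $v$. Define $f_v(A)=\mathbf 1_{v\in A}$ if $v$ is a leaf, and
\[
f_v(A)=\min\Bigl(b^h,\sum_{w\text{ child of }v}f_w(A)\Bigr)
\]
if $v$ has height $h\ge1$. Let $f_D$ be the function at the root. It belongs to $\DSF_D$, and it is the rank function of the laminar matroid with capacity $b^h$ on each set $T_v$ of height $h$.

Give each non-root node $w$ an independent variable $\xi_w\in\{0,1\}$ of mean $q$. Define random sets by $R_v=\{v\}$ for a leaf, and otherwise let $R_v$ be the union of $R_w$ over the children $w$ with $\xi_w=1$.

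\begin{lemma}[The Random Set Nearly Spans]\label{lem:span}
We have $\E f_D(R_{\mathrm{root}})\ge(1-D^{-2})b^D$.
\end{lemma}
\begin{proof}
For $v$ of height $h$, put $F_v=f_v(R_v)/b^h\in[0,1]$. This equals $1$ at a leaf. Otherwise $F_v=\min(1,S)$, where $S=b^{-1}\sum_w\xi_wF_w$. We have $\E S=\E F_w\le1$ and $\operatorname{Var}S\le Nq/b^2=1/b$. So the mean drops by at most $\E|S-\E S|\le D^{-3}$ at each height.
\end{proof}

To deal with non-monotone approximations, we widen the root. Let $f_D^+$ be defined in the same way as $f_D$, except that the root has $N|V|^2$ children. It is again a laminar matroid rank function in $\DSF_D$, and it is bounded by $b^D$. Its ground set consists of $|V|^2$ disjoint copies $V_i$ of $V$, and its restriction to each copy is $f_D$.

\begin{lemma}[Reduction to Forests]\label{lem:reduce}
Suppose that $g\in\DSF_k$ satisfies $f_D^+\le g\le\rho f_D^+$. Then a truncation forest of depth at most $k$ computes a function $g'$ with $f_D\le g'\le(1+D^{-2})\rho f_D$.
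\end{lemma}
\begin{proof}
Put $\eta=\rho b^D/|V|^2$. Suppose that every copy $V_i$ has an element $v_i$ with $g(v_i|V_i\setminus\{v_i\})<-\eta$. Start from the complement of all the $v_i$, which has value at most $\rho b^D$, and add them one at a time. By submodularity the value drops by more than $\rho b^D$, contradicting $g\ge0$.

So some copy has no such element, and on that copy $g'(A)=g(A)+\eta|A|$ is monotone. For non-empty $A$ we have $f_D(A)\ge1$ and $\eta|A|\le\rho q^D\le\rho D^{-2}$. Now apply Lemma~\ref{lem:normal}.
\end{proof}

\subsection{Potentials}

We need to measure how clustered the load of a vertex has become. In the next definition, $Y_i$ should be read as the load offered by the $i$th child of a node, $Y$ as the load accepted, and the constant $1$ as the capacity.

\begin{definition}[Potential]\label{def:potential}
Fix $\Lambda\ge1$, an integer $J\ge1$, and $q\in(0,1)$. For $\zeta,P\ge0$, a continuous function $\Phi:[0,1]\to\mathbb R_+$ is a \emph{$(\zeta,P)$-potential} if the following hold for $1\le j\le J$.
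\begin{enumerate}
\item[(P1)] For $y\in[0,1]$, we have $\Phi(y)\ge y$ and $\kappa_jy\le1+\kappa_{j-1}\Phi(y)$.
\item[(P2)] Let $Y_1,\dots,Y_N\in[0,1]$ and $\xi_1,\dots,\xi_N\in\{0,1\}$ be mutually independent, with $\E\xi_i=q$. Put $S=\sum_i\xi_iY_i$. Let $Y$ be any random variable with $0\le Y\le\min(S,1)$, and put $\Delta=\E(S-Y)$. Then
\[
\kappa_j\,q\sum_i\E\Phi(Y_i)\le1+\zeta+\kappa_{j-1}\E\Phi(Y)+P\Delta.
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Clipped Sums]\label{lem:clip}
In the setting of (P2), let $0<\eps\le1$, $\mu>0$ and $\eta\ge qe^\mu$. Put $X_i=\xi_i\min(Y_i,\eps)$ and $M(\mu)=\sum_i(\E e^{\mu X_i}-1)$. Then
\[
M(\mu)\le(1+\eta)\Bigl(\log\E e^{\mu\min(S,1)}+\mu e^{(1+\eps)\mu}\Delta\Bigr).
\]
\end{lemma}
\begin{proof}
Let $Z_0=0$, $Z_i=\min(1,Z_{i-1}+X_i)$, and $O_i=Z_{i-1}+X_i-Z_i$. Then $Z_N\le\min(S,1)$ and $\sum_iO_i\le(S-1)_+\le S-Y$. Since $Z_i+O_i\le1+\eps$, independence gives
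\[
\E e^{\mu Z_{i-1}}\,\E e^{\mu X_i}=\E e^{\mu(Z_i+O_i)}\le\E e^{\mu Z_i}+\mu e^{(1+\eps)\mu}\E O_i.
\]
The logarithm is $1$-Lipschitz on $[1,\infty)$. Taking logarithms and summing over $i$, we get
\[
\sum_i\log\E e^{\mu X_i}\le\log\E e^{\mu Z_N}+\mu e^{(1+\eps)\mu}\Delta.
\]
Finally, each $z=\E e^{\mu X_i}-1$ lies in $[0,\eta]$, so $z\le(1+\eta)\log(1+z)$.
\end{proof}

\begin{lemma}[Exponential Potential]\label{lem:crude}
If $qe^\Lambda\le1$, then for every $J$ the function $\Phi(y)=(e^{\Lambda y}-1)/\Lambda$ is a $(qe^\Lambda\kappa_J,\,4\kappa_Je^{2\Lambda})$-potential.
\end{lemma}
\begin{proof}
Property (P1) follows from~\eqref{eq:legendre} with $G=\Lambda y$. For (P2), put $G=\log\E e^{\Lambda Y}\le\Lambda$ and $\eta=qe^\Lambda$. We have $\log\E e^{\Lambda\min(S,1)}\le G+\Lambda e^\Lambda\Delta$. Lemma~\ref{lem:clip} with $\eps=1$ therefore gives
\[
\Lambda q\sum_i\E\Phi(Y_i)=M(\Lambda)\le G+\eta\Lambda+4\Lambda e^{2\Lambda}\Delta.
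\]
Multiply by $\kappa_j/\Lambda$ and apply~\eqref{eq:legendre}, noting that $e^G-1=\Lambda\E\Phi(Y)$.
\end{proof}

To obtain exact leading constants, we must reduce the penalty from about $e^{2\Lambda}$ to about $e^\Lambda$. This is possible when $J$ is not too large.

\begin{lemma}[Capped Potential]\label{lem:sharp}
Fix $\eps\in(0,1/10]$ and let $\lambda$ be sufficiently large in terms of $\eps$. Suppose that $\Lambda=(1-\eps)\lambda$, $J\le\lambda^3$ and $q\le e^{-3\lambda}$. Then $\Phi(y)=(e^{\lambda\min(y,\eps)}-1)/\lambda$ is a $(qe^{2\lambda},\,e^{(1+3\eps)\lambda})$-potential.
\end{lemma}

We defer the proof of Lemma~\ref{lem:sharp} to Appendix~\ref{app:sharp}.

\subsection{A Shallow Forest Must Reuse Its Vertices}

In this subsection, a truncation forest of depth at most $k$ computes a function $g$ with $f_D\le g\le\rho f_D$. For $0\le h\le D$, define
\[
\pi_h=\frac1{N^{D-h}b^h},\qquad \alpha_h=\pi_h\sum_{v\text{ of height }h}\E g(R_v).
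\]
Note that $\pi_{h-1}=q\pi_h$. Since $g(T_v)\le\rho b^h$, and by Lemma~\ref{lem:span},
\begin{equation}\label{eq:alpha}
\alpha_h\le\pi_h\sum_{v\text{ of height }h}g(T_v)\le\rho,\qquad \alpha_D\ge1-D^{-2}.
\end{equation}

\begin{lemma}[The Cost of Reuse]\label{lem:master}
Let $0\le h_0<h_1\le D$, and put $H=h_1-h_0+1$ and $x=H/(k+1)$. Suppose that a $(\zeta,P)$-potential exists for the parameters $\Lambda,J,q$, where $J\ge x$. Then
\begin{equation}\label{eq:master}
\alpha_{h_1}\Bigl(1+\Bigl(1-\frac xJ\Bigr)\frac{\chi_\Lambda(x)}x\Bigr)\le(1+\zeta)\rho+\frac PH(\alpha_{h_0}-\alpha_{h_1}).
\end{equation}
\end{lemma}
\begin{proof}
We add up one inequality for each vertex of each cut $\cut(T_v)$.
\begin{enumerate}
\item \emph{Loads.} Take the flows of Lemma~\ref{lem:cuts}(c). For a node $v$ and a vertex $u$, put $Y_{v,u}=y(R_v)[u]/C_u\in[0,1]$. If $v$ is not a leaf, then, with $w$ ranging over its children,
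\begin{equation}\label{eq:subflow}
y(R_v)\le\sum_w\xi_w\,y(R_w)
\end{equation}
in every coordinate. Indeed, a wire active for $R_v$ is active for some $R_w\subseteq R_v$ with $\xi_w=1$. Hence $Y_{v,u}\le\min(1,\sum_w\xi_wY_{w,u})$. The variable $Y_{w,u}$ depends only on the choices strictly below $w$, so (P2) applies. Let $\Delta_{v,u}$ be the corresponding value of $\Delta$.

\item \emph{Pairs and indices.} A \emph{pair} is a couple $(v,u)$, where $v$ has height $h\in[h_0,h_1]$ and $u\in\cut(T_v)$. Its weight is $\pi_hC_u$. We give the pairs indices from the top down. If $v$ is the parent of $w$, and $(v,u)$ is a pair of index $j<J$, then a pair $(w,u)$ gets index $j+1$. Every other pair gets index $1$.

For a pair of index $j$ and height above $h_0$, take inequality (P2). For a pair of index $j$ and height $h_0$, take $\kappa_j\E Y_{v,u}\le1+\kappa_{j-1}\E\Phi(Y_{v,u})$, which follows from (P1). Multiply each inequality by the weight of its pair, and add.

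\item \emph{The right side.} By Lemma~\ref{lem:cuts}(a) and~\eqref{eq:alpha}, the weights at each height sum to at most $\rho$. The constant terms thus contribute at most $(1+\zeta)\rho H$. Each wire labeled in $T_v$ lies below exactly one member of $\cut(T_v)$, so
\[
\sum_{u\in\cut(T_v)}C_u\Delta_{v,u}=q\sum_w\E g(R_w)-\E g(R_v).
\]
The penalty terms at height $h$ therefore sum to $P(\alpha_{h-1}-\alpha_h)$, and their total is $P(\alpha_{h_0}-\alpha_{h_1})$.

Since $\kappa_0=0$, a term containing $\Phi$ occurs on the right only for a pair $(w,u)$ of some index $j+1\ge2$. If $w$ has height $h-1$, this term is $\pi_{h-1}C_u\kappa_j\E\Phi(Y_{w,u})$. The same term occurs on the left for the parent pair $(v,u)$, because $\pi_{h-1}=q\pi_h$. We cancel all of these terms.

\item \emph{The left side.} In the remaining terms we use $\Phi(y)\ge y$ and expand the loads over wires. Fix a wire $p$. Let $v_h$ be the ancestor of $\ell(p)$ at height $h$, and let $u_h$ be the member of $\cut(T_{v_h})$ above $p$. Put $z_p=\pi_{h_1}\E y_p(R_{v_{h_1}})$. Then $\sum_pz_p=\alpha_{h_1}$, and \eqref{eq:subflow} gives $\pi_h\E y_p(R_{v_h})\ge z_p$ for all $h\le h_1$.

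Read the indices of the pairs $(v_h,u_h)$ as $h$ goes from $h_1$ down to $h_0$. Each cut has only one member above $p$. Hence the index increases by one at each step, except that it returns to $1$ when $u_h$ changes or when $J$ has been reached. The sequence of indices thus splits into \emph{stretches} of the form $1,2,\dots,j$.

If a stretch of length $j$ ends at a height $h>h_0$, then the term of the child $v_{h-1}$ in the inequality for $(v_h,u_h)$ was not canceled. The wire $p$ contributes at least $\kappa_jz_p$ to it. If the stretch ends at $h_0$, then $p$ contributes at least $\kappa_jz_p$ to the left side for $(v_{h_0},u_{h_0})$. The lengths of the stretches sum to $H$, so the total contribution of $p$ is at least
\[
z_p\Bigl(H+\sum_{\text{stretches}}\chi(\text{length})\Bigr).
\]

\item \emph{Using the depth.} By Lemma~\ref{lem:cuts}(b), the vertex $u_h$ moves monotonically along the path above $p$. This path has at most $k+1$ vertices, including $p$. So at most $k+1$ stretches are shorter than $J$. Let $H'$ be their total length, let $\sigma\ge0$ be the slope of a supporting line of $\chi$ at $x$, and put $\theta=1-x/J$. Then $\chi(J)/J\ge\theta\sigma$. Since $\chi$ is convex and non-negative, with $\chi(0)=0$,
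\begin{align*}
\sum_{\text{stretches}}\chi(\text{length})
&\ge(H-H')\frac{\chi(J)}J+(k+1)\chi\Bigl(\frac{H'}{k+1}\Bigr)\\
&\ge\theta\sigma(H-H')+\theta\bigl[(k+1)\chi(x)-\sigma(H-H')\bigr]
=\theta H\frac{\chi(x)}x.
\end{align*}
Summing over $p$ and dividing by $H$ gives~\eqref{eq:master}.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Optimal Factor}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $D>k\ge1$ and $t=D/k$. Suppose that $g\in\DSF_k$ satisfies $f_D^+\le g\le\rho f_D^+$.
\begin{enumerate}
\item[(a)] As $k\to\infty$, uniformly for $D\le k\log k$, we have $\rho\ge1+(1-o(1))\chi_{\log k}(t)/t$.
\item[(b)] If $D\ge k\log k$, then $\rho\ge c\,t\log(k+1)$ for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $k$, Lemma~\ref{lem:growth} gives $\chi_{\log k}(t)/t\ge(t-1)/t\ge1/D$. Hence the factor $1+D^{-2}$ in Lemma~\ref{lem:reduce} affects neither claim. We may assume that a forest of depth at most $k$ computes $g$ and that $f_D\le g\le\rho f_D$.

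For (a), fix $\eps\in(0,1/10]$ and put
\[
\lambda=(1-4\eps)\log k,\qquad\Lambda=(1-\eps)\lambda,\qquad J=\lceil(\log k)^2\rceil.
\]
For large $k$, Lemma~\ref{lem:sharp} gives a potential with $\zeta\le D^{-3}$ and $P\le k^{1-\eps}$. Apply Lemma~\ref{lem:master} with $h_0=0$ and $h_1=D$. Then $x-1=(t-1)k/(k+1)$, and so Lemma~\ref{lem:stable} gives
\[
X:=\Bigl(1-\frac xJ\Bigr)\frac{\chi_\Lambda(x)}x\ge(1-5\eps-o(1))\frac{\chi_{\log k}(t)}t.
\]
Put $r=P/H\le k^{-\eps}$. By~\eqref{eq:alpha} and~\eqref{eq:master}, we have $(1+\zeta+r)\rho\ge(1-D^{-2})(1+r+X)$. Therefore
\[
(1+\zeta+r)(\rho-1)\ge(1-D^{-2})X-3D^{-2}=(1-o(1))X.
\]
As $\eps$ was arbitrary, this proves (a).

For (b), suppose first that $k\ge k_0$, where $k_0$ is a large absolute constant, and put $\Lambda=\frac14\log k$. Let $h$ be an integer with $k\log k\le h\le D$. We apply Lemma~\ref{lem:master} with $h_1=h$, $h_0=\lfloor h/2\rfloor$ and $J=\lceil2x\rceil$. Here $x\ge h/(4k)\ge\Lambda$. Lemma~\ref{lem:growth}(b) gives $\chi_\Lambda(x)\ge\Lambda x^2/8$ and $\kappa_J\le9\Lambda x^2$. The potential of Lemma~\ref{lem:crude} thus has $\zeta\le1$ and $P/H\le36\Lambda x/\sqrt k$. Inequality~\eqref{eq:master} yields
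\[
\frac{\Lambda x}{16}\,\alpha_h\le2\rho+\frac{36\Lambda x}{\sqrt k}\,\alpha_{\lfloor h/2\rfloor}.
\]
In terms of $\beta_h=\alpha_h\Lambda h/(\rho k)$, and since $h\le3\lfloor h/2\rfloor$, this implies
\begin{equation}\label{eq:beta}
\beta_h\le128+\frac{1728}{\sqrt k}\,\beta_{\lfloor h/2\rfloor}.
\end{equation}
For $h<k\log k$ we have $\beta_h\le(\log k)^2$ by~\eqref{eq:alpha}. Induction using~\eqref{eq:beta} extends this bound to every $h\le D$. One more use of~\eqref{eq:beta} gives $\beta_D\le129$. Since $\alpha_D\ge3/4$, we obtain $\rho\ge t\log k/700$.

Now let $k<k_0$. If $D\ge k_0\log k_0$, we regard $g$ as a $k_0$-layer DSF and obtain $\rho=\Omega(D)$. The finitely many remaining cases follow from $\rho\ge1$ after decreasing $c$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

\begin{theorem}[The Price of Removing Layers]\label{thm:main}
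As $k\to\infty$, uniformly for $k<D\le k\log k$,
\[
\rho(D,k)=1+(1+o(1))\,\frac kD\,\chi_{\log k}\Bigl(\frac Dk\Bigr).
\]
For all $D>k\ge1$ with $D\ge k\log k$, and with absolute implied constants,
\[
\rho(D,k)=\Theta\Bigl(\frac Dk\log(k+1)\Bigr).
\]
In both ranges, the lower bound holds for the laminar matroid rank function $f_D^+$, and the upper bound is achieved by monotone functions.
\end{theorem}

\begin{corollary}
As $k\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] Uniformly for $1\le m\le k$, we have $\displaystyle\rho(k+m,k)-1\sim\frac m{k+m}\cdot\frac{\log k}{\log\log k}$.
\item[(b)] For each fixed integer $L\ge2$, we have $\displaystyle\rho(Lk,k)\sim\frac{\log k}{L\log^{(L)}k}$.
\item[(c)] If $D/(k\log^*k)\to\infty$ and $D\le k\log k$, then $\displaystyle\rho(D,k)\sim\frac D{2k}\log k$.
\end{enumerate}
Moreover, for fixed $\rho>1$ and $D\to\infty$, the largest $m$ with $\rho(D,D-m)\le\rho$ is asymptotic to $(\rho-1)D\log\log D/\log D$.
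\end{corollary}
\begin{proof}
For (a), (b) and (c), substitute Lemma~\ref{lem:growth}(c) into the theorem, using $\chi(t)=(\kappa_2-2)(t-1)$ on $[1,2]$. The last statement follows from (a), because $\rho(D,D-m)$ is non-decreasing in $m$.
\end{proof}

\section{Conclusions and Future Work}

We have determined how much accuracy is lost when layers are removed from a monotone DSF. The answer is tight up to an absolute constant for all $D>k\ge1$, and it is asymptotically exact for $D\le k\log k$. Laminar matroid rank functions, which first showed that the DSF hierarchy is strict, are also worst cases for approximation to this precision.

Three questions remain. First, we have not found the leading constant when $D>k\log k$. We expect that $\rho(D,k)\sim(D/2k)\log k$ continues to hold there as $k\to\infty$. Second, the ground set of $f_D^+$ has $D^{33D}$ elements, and we have not tried to minimize this number. Third, our upper bounds place no limit on the width of the shallow network, and it would be useful to know how much width the optimal factor requires.

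\appendix

\section{The Capped Potential: Proof}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Put $\eta=\zeta=qe^{2\lambda}\le e^{-\lambda}$ and $P=e^{(1+3\eps)\lambda}$. By Lemma~\ref{lem:growth}(b), $\kappa_J\le\lambda^7$, and $\kappa_j\le4\lambda\kappa_{j-1}$ for $j\ge2$. We take $\lambda$ large enough that $\Phi(\eps)\ge4\lambda$.

We first check (P1). The bound $\Phi(y)\ge y$ and the case $j=1$ are clear. Let $j\ge2$. For $y\le\eps$, use~\eqref{eq:legendre} with $G=\lambda y$, together with $\Lambda\le\lambda$. For $y>\eps$, we have $\kappa_{j-1}\Phi(y)\ge\kappa_j\ge\kappa_jy$.

For (P2) we use the notation of Lemma~\ref{lem:clip}. After multiplying by $\lambda$, the claim is
\begin{equation}\label{eq:goal}
\kappa_jM(\lambda)\le(1+\zeta)\lambda+\kappa_{j-1}\lambda\E\Phi(Y)+\lambda P\Delta.
\end{equation}
For $0<\mu\le2\lambda$, Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:top}
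M(\mu)\le(1+\eta)\mu\bigl(1+e^{(1+\eps)\mu}\Delta\bigr).
\end{equation}
\begin{enumerate}
\item \emph{Two easy cases.} For $j=1$, \eqref{eq:goal} follows from~\eqref{eq:top} with $\mu=\lambda$. If $\Delta\ge e^{-(1+\eps)^2\lambda}$, the same inequality gives
\[
\kappa_jM(\lambda)\le4\lambda^8e^{(1+\eps)^2\lambda}\Delta\le\lambda P\Delta.
\]
We may therefore assume that $j\ge2$ and $\Delta<e^{-(1+\eps)^2\lambda}$. With $\mu=(1+\eps)\lambda$, \eqref{eq:top} now gives
\begin{equation}\label{eq:moment}
M(\lambda)\le M(\mu)\le5\lambda.
\end{equation}

\item \emph{Large summands are negligible.} Put $X'_i=\min(X_i,\lambda^{-1/2})$. For $X>\lambda^{-1/2}$,
\[
e^{\lambda X}-1\le e^{-\eps\lambda X}(e^{\mu X}-1)\le e^{-\eps\sqrt\lambda}(e^{\mu X}-1).
\]
By~\eqref{eq:moment}, the numbers $m_i=\E e^{\lambda X'_i}-1\in[0,\eta]$ thus satisfy $\sum_im_i\ge M(\lambda)-5\lambda e^{-\eps\sqrt\lambda}$. Since $\log(1+m_i)\ge(1-\eta)m_i$, for large $\lambda$ we get
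\begin{equation}\label{eq:logs}
\sum_{i=1}^N\log(1+m_i)\ge M(\lambda)-\lambda^{-7}.
\end{equation}

\item \emph{The cap at $\eps$ is harmless.} Let $n$ be the first index at which $\sum_{i\le n}\log(1+m_i)\ge3\log\lambda$, or let $n=N$ if there is none. This index is deterministic. Put $S'=\sum_{i\le n}X'_i\le S$ and
\[
G=\log\E e^{\lambda S'}=\sum_{i\le n}\log(1+m_i)\le4\log\lambda.
\]
For $0\le X\le\lambda^{-1/2}$, comparing derivatives shows that $e^{(\lambda+\sqrt\lambda)X}-1\le6(e^{\lambda X}-1)$. Hence
\[
\log\E e^{(\lambda+\sqrt\lambda)S'}\le6\sum_{i\le n}m_i\le12G\le48\log\lambda,
\]
and therefore $\E[e^{\lambda S'}\mathbf 1_{S'>\eps}]\le\lambda^{48}e^{-\eps\sqrt\lambda}$. The function $y\mapsto e^{\lambda\min(y,\eps)}$ is non-decreasing and $\lambda e^{\eps\lambda}$-Lipschitz. It follows that, for large $\lambda$,
\begin{equation}\label{eq:cap}
\lambda\E\Phi(Y)\ge\E e^{\lambda\min(S',\eps)}-1-\lambda e^{\eps\lambda}\Delta\ge e^G-1-\lambda^{-7}.
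\end{equation}

\item \emph{Conclusion.} If $G\ge3\log\lambda$, then \eqref{eq:moment} and~\eqref{eq:cap} give
\[
\kappa_jM(\lambda)\le20\lambda^2\kappa_{j-1}\le(\lambda^3-2)\kappa_{j-1}\le\kappa_{j-1}\lambda\E\Phi(Y).
\]
Otherwise $n=N$. Then \eqref{eq:logs}, \eqref{eq:legendre} and~\eqref{eq:cap}, with $\kappa_J\le\lambda^7$, give
\[
\kappa_jM(\lambda)\le\kappa_jG+1\le\Lambda+\kappa_{j-1}(e^G-1)+1\le\Lambda+2+\kappa_{j-1}\lambda\E\Phi(Y).
\]
Since $\Lambda+2\le\lambda$ for large $\lambda$, inequality~\eqref{eq:goal} holds in both cases.\qedhere
\end{enumerate}
\end{proof}

\end{document}
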